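# Bounds on the Aloha Stability Region That Are Asymptotically Exact in Volume for Bernoulli and Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known spherical and ellipsoidal outer bounds for $n$-user slotted Aloha apply to the worst-case rate region $\Lambda$, which is only an inner bound on the stability region. We bound the stability region itself. For independent Bernoulli, binomial or Poisson arrivals, every stabilizable rate vector satisfies $\sum_i x_i\le \frac1e+\frac e2\|\mathbf x\|_2^2+C\|\mathbf x\|_\infty^{9/8}$, where $C$ is an absolute constant. It follows that the stability region, the set $\Lambda$, and the simplex with one ball removed agree up to a fraction $O(n^{-1/9})$ of their volume, which is asymptotic to $e^{1-n}/n!$. If all stationary ergodic arrivals are admitted, with correlation across users, the volume is larger by a factor $\exp(\Theta(\log^2 n))$. We do not prove that the stability region equals $\Lambda$ for fixed $n$.

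## I. Introduction

This paper concerns explicit approximations of the stability region of slotted Aloha with $n\ge2$ buffered users. In slot $t$, user $i$ tosses a coin of bias $p_i$, independently of the other tosses and of the arrivals. It transmits if the coin shows heads and its queue length $Q_i(t)$ is positive. A packet departs when it is the only one transmitted. Then $A_i(t)$ new packets join queue $i$, with mean $x_i$. The control $\mathbf p\in[0,1]^n$ *stabilizes* the arrivals if $\mathbb E Q_i(t)/t\to0$ for every $i$ and every initial backlog.

Call the arrivals *standard* if they are independent across users and slots, and each user has a fixed binomial (for instance Bernoulli) or Poisson law. Let $\Lambda_A$ be the set of rate vectors $\mathbf x$ of stabilizable standard arrival processes. Define $\Lambda_G$ in the same way for all stationary ergodic arrival processes. The classical inner bound is

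$$\boxed{\Lambda=\Big\{\mathbf x\ge\mathbf 0:\ \exists\,\mathbf p\in[0,1]^n:\ x_i\le p_i\prod_{j\ne i}(1-p_j),\ i\in[n]\Big\}.}$$

We have $\Lambda\subseteq\Lambda_A\subseteq\Lambda_G\subseteq\mathcal S$, where $\mathcal S=\{\mathbf x\ge\mathbf 0:\sum_ix_i\le1\}$. One may instead require tight queue lengths from every initial backlog, or admit only Bernoulli or only Poisson arrivals. The resulting region lies between the interior of $\Lambda$ and $\Lambda_A$, so our outer bounds and volume asymptotics for $\Lambda_A$ apply to it too.

The set $\Lambda$ is the Massey–Mathys capacity region [8], and it has long been conjectured to be the stability region up to its boundary [3], [4]. Tsybakov and Mikhailov [3] proved this for two users, and Anantharam [7] for one correlated arrival process. Conditions for a fixed control appear in [4]–[6]. Bordenave, McDonald and Proutière [9] obtained the conjecture with relative error $o(1)$ as $n\to\infty$, for finitely many user classes with contention probabilities of order $1/n$. They allow Markov-modulated arrivals, which Theorem 1 below does not.

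Xie and Weber [1] asked for necessary and sufficient conditions that do not involve $\mathbf p$, and proposed volume as the measure of their quality. They conjectured ball and ellipsoid bounds on $\Lambda$. Xie, Walsh and Weber [2] proved such bounds, and added polyhedral bounds and a polynomial root test for $\Lambda$. Two gaps remain.

- Those outer bounds are proved for $\Lambda$, and so they do not certify instability.
- They are loose. The best volume ratio to $\Lambda$ tabulated in [2] rises from 1.1 at $n=2$ to 2.9 at $n=7$. The ratio for the outer ellipsoid of [1] grows exponentially (§II).

For standard arrivals we close both gaps asymptotically, proving

$$\operatorname{vol}(\Lambda_A)=\big(1+O(n^{-1/9})\big)\operatorname{vol}(\Lambda).$$

This requires locating the boundary in typical directions to relative accuracy $o(1/n)$, with no restriction on the control. Accuracy $o(1)$ would determine the volume only up to a factor $e^{o(n)}$.

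In §II we find the asymptotic volume of $\Lambda$ and a ball that matches it. In §III we give a preliminary outer bound valid for all stationary ergodic arrivals. Our primary result, the second-order outer bound on $\Lambda_A$, is in §IV. In §V we show that the volume exponent of §III has the right order for $\Lambda_G$, and §VI concludes. Logarithms are natural, $\gamma=1/e$, and vol is outer Lebesgue measure.

## II. Volume of $\Lambda$ and a matching ball

Put $\Omega_n=e^{1-n}/n!$ and $\eta_n=(\log n)^3/n$, and define

$$\Lambda_{\rm in}=\Big\{\mathbf x\ge\mathbf 0:\prod_i(1+ex_i)\le e\Big\},\qquad
\Lambda_{\rm ball}=\Big\{\mathbf x\in\mathcal S:\sum_ix_i\le\frac1e+\frac e2\|\mathbf x\|_2^2\Big\}.$$

The first set comes from evaluating the polynomial of [2] at the single point $e$. The second is $\mathcal S$ minus the open ball of center $\mathbf 1/e$ and radius $\sqrt{n-2}/e$.

**Proposition 1.** *We have $\Lambda_{\rm in}\subseteq\Lambda\subseteq\Lambda_{\rm ball}$, and each of these sets has volume $(1+O(n^{-1/9}))\Omega_n$.*

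We use two volume formulas. Let $\alpha_i=E_i/\sum_jE_j$, with $E_i$ independent unit exponentials. Then

$$\operatorname{vol}\{s\boldsymbol\alpha/e:\ 0\le s\le r(\boldsymbol\alpha)\}=e^{-n}\,\mathbb E[r(\boldsymbol\alpha)^n]/n!. \tag{1}$$

Next, let $f$ be defined on an interval and put $Z=\int e^{-nf}$. Markov's inequality gives

$$\begin{aligned}
\operatorname{vol}\Big\{\sum_i f(x_i)\le B\Big\}&\le e^{nB}Z^n,\\
\operatorname{vol}\Big\{\sum_i f(x_i)\le B,\ \|\mathbf x\|_\infty>\eta_n\Big\}&\le ne^{nB}Z^{n-1}\int_{x>\eta_n}e^{-nf}.
\end{aligned}\tag{2}$$

**Lemma 1.** *Fix $C\ge0$. The set of $\mathbf x\in\mathcal S$ with $\|\mathbf x\|_\infty\le\eta_n$ and $\sum_ix_i\le\frac1e+\frac e2\|\mathbf x\|_2^2+C\eta_n^{9/8}$ has volume at most $(1+O(n^{-1/9}))\Omega_n$.*

*Proof.* Let $r$ be the largest number for which $r\boldsymbol\alpha/e$ is in the set. As $\|\mathbf x\|_2^2\le\eta_n$, we always have $r\le1+O(\eta_n)$, so $r^n\le e^{O(\log^3n)}$. If $r>1$, then $\|\boldsymbol\alpha\|_\infty\le e\eta_n$ and $r\le1+\frac12\|\boldsymbol\alpha\|_2^2+O(\eta_n^{9/8})$.

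For large $n$, the Chernoff and Hoeffding bounds show that outside an event of probability $e^{-n^{1/4}}$,

$$\Big|\frac1n\sum_i E_i-1\Big|\le n^{-1/3},\qquad \frac1n\sum_i\min(E_i,3\log^3n)^2\le2+n^{-1/3}.$$

When these hold and $r>1$, the truncation is inactive, so $n\|\boldsymbol\alpha\|_2^2\le2+O(n^{-1/3})$. Hence $\mathbb E r^n\le e(1+O(n^{-1/9}))$, and (1) applies. ∎

*Proof of Proposition 1.* The control $p_i=ex_i/(1+ex_i)$ has worst-case service rates $ex_i/\prod_j(1+ex_j)$. This gives the first inclusion.

Let $f(x)=ex-e^2x^2/2\le1/2$, and suppose that $\mathbf x\in\Lambda$ has $\sum_i f(x_i)>1$. Choose a probability vector $\mathbf t$ with $t_i<f(x_i)$ whenever $t_i>0$. The usual proportional-fairness calculation (cf. [10]) gives

$$\prod_i x_i^{t_i}\le\prod_ip_i^{t_i}(1-p_i)^{1-t_i}\le\prod_it_i^{t_i}(1-t_i)^{1-t_i}.$$

For $t=t_i>0$ and $z=ex_i$ we have $t<z(1-z/2)$, and so $z>t+t^2/2$. Since $t<1/2$,

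$$\log\frac zt>\frac z2>\frac t2+\frac{t^2}4\ge\sum_{l\ge1}\frac{t^l}{l(l+1)}=1+\frac{1-t}t\log(1-t).$$

Thus $x_i^t>t^t(1-t)^{1-t}$, a contradiction. This gives the second inclusion.

By Chebyshev's inequality, with probability $1-O(n^{-1/3})$ the averages of $E_i,E_i^2,E_i^3$ are within $n^{-1/3}$ of $1,2,6$. On this event take $r=1+(1-C_1n^{-1/3})/n$, with $C_1$ a large constant. For large $n$,

$$\sum_i\log(1+r\alpha_i)\le r-\tfrac12\|\boldsymbol\alpha\|_2^2+O(n^{-2})\le1.$$

By (1), $\operatorname{vol}(\Lambda_{\rm in})\ge(1-O(n^{-1/3}))\Omega_n$.

The part of $\mathcal S$ with $\|\mathbf x\|_\infty>0.7$ has volume $n(0.3)^n/n!$. On $[0,0.7]$ we have $f(x)\ge x/8$ and $Z=(1+O(1/n))/(en)$. So by (2), the part of $\Lambda_{\rm ball}$ with $\|\mathbf x\|_\infty>\eta_n$ has volume $O(\Omega_n/n)$. Lemma 1 bounds the rest. ∎

For comparison, the minimum of $\sum_i x_i$ on the outer ellipsoid of [1] with center $c\mathbf 1$ is $nc-\sqrt{nc(nc-1)}>1/2$. The associated outer bound therefore has volume at least $2^{-n}/n!=e^{-1}(e/2)^n\Omega_n$, whatever $c$ is.

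## III. A preliminary outer bound for general arrivals

**Proposition 2.** *Every $\mathbf x\in\Lambda_G$ satisfies, for every $\tau\in(0,1]$,*

$$\sum_i\big(x_i+(e-1)\min(x_i,\tau)\big)\le1+e\tau\log(e/\tau). \tag{3}$$

*Let $\Lambda_{\rm tr}$ be the set of $\mathbf x\in\mathcal S$ satisfying (3) for $\tau=\log n/(en)$. For large $n$ its volume is at most $e^{\log^2n}\Omega_n$, and its part with $\|\mathbf x\|_\infty>\eta_n$ has volume $O(\Omega_n/n)$.*

In this section and the next, $\mathbf p$ is a stabilizing control. Users of rate zero can be started empty and deleted, so we assume $x_i,p_i>0$. The first lemma limits the number of aggressive users. Its drift step is the familiar dominant-system argument [4]–[6]; see [11] for the case $S=[n]$.

**Lemma 2.** *If $\phi\ge0$ is nondecreasing on $(0,1]$ and $\phi(z)/z$ is nonincreasing, then $x_i\le p_i$ for all $i$ and*

$$\sum_ip_i\,\phi(x_i/p_i)\le\int_0^1\phi(z)\,\frac{dz}z .$$

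*Proof.* Every nonempty $S\subseteq[n]$ contains an $i$ with $x_i\le p_i\prod_{j\in S\setminus i}(1-p_j)$. Suppose otherwise. While all queues in $S$ are nonempty, user $i\in S$ can be served only when it has the sole head in $S$. By the ergodic theorem, its cumulative arrivals minus the number of such slots grow linearly and have a finite infimum. From a large enough initial backlog, with positive probability the queues in $S$ never empty and grow linearly. This contradicts stability.

Removing such users one at a time, we can order the users so that $x_i/p_i\le z_{i-1}$, where $z_i=\prod_{j\le i}(1-p_j)$. Then

$$p_i\phi(x_i/p_i)\le(z_{i-1}-z_i)\frac{\phi(z_{i-1})}{z_{i-1}}\le\int_{z_i}^{z_{i-1}}\phi(z)\frac{dz}z .$$

Sum over $i$. ∎

Taking for $\phi(z)$, in turn, $\min(z,\tau)$, $\max_{s\le z}s\log(\gamma/s)$ and $\min(\tau,\sqrt{\tau z})$ gives

$$\sum_ip_i\min(x_i,\tau)\le\tau\log\frac e\tau,\qquad
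\sum_ix_i\log^+\frac{\gamma p_i}{x_i}\le\frac4{e^2},\qquad
\sum_ix_i\log^+\frac{\tau p_i}{x_i}\le\tau\log\frac{e^2}\tau . \tag{4}$$

Let $b_i(t)=\mathbb 1\{Q_i(t)>0\}$. For $\mathbf b\in\{0,1\}^n$ put

$$u_i=p_ib_i,\qquad \mu_i=u_i\prod_{j\ne i}(1-u_j),\qquad\mu=\sum_i\mu_i,\qquad\rho=\prod_j(1-u_j).$$

Start from empty queues. From now on $\mathbf b$ is distributed according to a limit point of the time averages of the laws of $\mathbf b(t)$. Stability and the identity $u_i\rho=(1-p_i)\mu_i$ give

$$\mathbb E\mu_i=x_i,\qquad\mathbb E[u_i\rho]=(1-p_i)x_i. \tag{5}$$

*Proof of Proposition 2.* Let $B=\{i:p_i>1-\gamma\}$, and factor $\rho=\rho_B\rho_{B^c}$. Then $\sum_{i\in B}\mu_i\le1-\rho_B$, and

$$\sum_{i\notin B}e(1-p_i)\mu_i\le e\rho_B\,\rho_{B^c}\log(1/\rho_{B^c})\le\rho_B .$$

Hence $\sum_i\max(1,e(1-p_i))\,x_i\le1$. Use the weight $e(1-p_i)$ on $\min(x_i,\tau)$ and the weight 1 on the rest of $x_i$. The first bound in (4) yields (3).

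For the volumes, use (2) with $f(x)=x+(e-1)\min(x,\tau)$ on $[0,\infty)$. Here $Z=(1+(e-1)/n)/(en)$, so the first bound in (2) is

$$O(\sqrt n)\,\Omega_n\exp\big(\log^2n+2\log n-\log n\log\log n\big).$$

The second has the additional factor $O(n)e^{-\log^3n}$. ∎

## IV. Second-order inner and outer bounds on $\Lambda_A$

**Theorem 1.** *There is an absolute constant $C$ such that, for every $n$, every rate vector stabilizable under standard arrivals satisfies*

$$\sum_ix_i\le\frac1e+\frac e2\|\mathbf x\|_2^2+C\|\mathbf x\|_\infty^{9/8}. \tag{6}$$

*Let $\Lambda_{\rm out}$ be the set of $\mathbf x\in\Lambda_{\rm tr}$ satisfying (6). Then*

$$\Lambda_{\rm in}\subseteq\Lambda\subseteq\Lambda_A\subseteq\Lambda_{\rm out},$$

*and all four sets have volume $(1+O(n^{-1/9}))\Omega_n$. The symmetric difference of $\Lambda_A$ and $\Lambda_{\rm ball}$ has volume $O(n^{-1/9})\Omega_n$.*

The volume statements follow from (6), Lemma 1 and Propositions 1 and 2, so it remains to prove (6). Neither $1/e$ nor $e/2$ can be lowered, as the all-rates-equal boundary point of $\Lambda$ shows.

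The idea is to compare the entropy that arrivals add to the queue vector with the entropy that departures remove. Entropy production is a standard tool for interacting particle systems [13], and entropy balances for discrete-time queues appear in [12]. Our test functions are guided by the discrete-time Burke theorem [14]. No result from these papers is needed.

### A. An entropy inequality

Assume standard arrivals with $0<x_i<1$. Put $\omega_i=\mathbb P(A_i>0)/x_i\in[1-x_i,1]$ and

$$\ell_i(d)=\frac{\log(1+\omega_id)}{\omega_i}\le d,\qquad N(\mu,k)=(1-\mu)\log\frac{1-\mu}{1-k}.$$

We use $0\log0=0$. The function $N$ is jointly convex on $[0,1]\times[0,1)$.

**Lemma 3.** *Let $Z\ge0$ be an integer random variable of finite mean, independent of $A_i$, and let $b=\mathbb 1\{Z+A_i>0\}$. For every $\zeta>0$,*

$$I(A_i;Z+A_i)\ge-x_i\log\zeta-\mathbb E\,\ell_i(x_ib/\zeta-x_i).$$

*Proof.* Let $x'=\mathbb P(A_i>0)$ and $I_*=I(\mathbb 1\{A_i>0\};b)$. Bound the conditional entropy in $I_*$ by the cross-entropy of the guess that $A_i>0$ has probability $(x'b/\zeta)/(1-x'+x'b/\zeta)$ given $b$. This gives

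$$I_*\ge-x'\log\zeta-\mathbb E\log(1-x'+x'b/\zeta).$$

It remains to show that $I(A_i;Z+A_i)\ge(x_i/x')I_*$. This is trivial if $\mathbb P(Z=0)=0$.

Otherwise write $A_i=B_1+\dots+B_m$ with i.i.d. Bernoulli or Poisson terms. Put $z=\mathbb P(B_1>0)$, $Z_l=Z+B_1+\dots+B_l$ and $\varepsilon_l=\mathbb P(Z_l=0)=\varepsilon_0(1-z)^l$. Let $h_2$ be the binary entropy and $L(s)=-\log(1-s)$. By data processing to the indicators of positivity,

$$H(Z_l)-H(Z_{l-1})=I(B_l;Z_l)\ge h_2(\varepsilon_l)-\frac{\varepsilon_l}{\varepsilon_{l-1}}h_2(\varepsilon_{l-1})=\varepsilon_l\int_{\varepsilon_l}^{\varepsilon_{l-1}}L(s)\frac{ds}{s^2}.$$

In the same way, $I_*=\varepsilon_m\int_{\varepsilon_m}^{\varepsilon_0}L(s)s^{-2}ds$.

The measure $s^{-2}ds$ on $(\varepsilon_m,\varepsilon_0)$ has mass $x'/\varepsilon_m$. The step function equal to $\varepsilon_l$ on $(\varepsilon_l,\varepsilon_{l-1})$ has integral $mz$ against it. Both this function and $L$ are nondecreasing. Summing over $l$ and applying Chebyshev's integral inequality gives $I(A_i;Z+A_i)\ge(mz/x')I_*$. For a binomial law $mz=x_i$. For a Poisson law let $m\to\infty$. ∎

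**Lemma 4.** *Let $\theta_i>0$ be constants. Let $\Gamma_i>0$, $\chi_i\in[0,1]$ and $k_i\ge0$ be functions of $\mathbf b$ that do not depend on $b_i$. Suppose that $k=\sum_ik_i<1$, and that $k_i>0$ whenever $\mu_i>0$. Put*

$$\mathcal A_i=\chi_i\Big[x_i\log\Gamma_i+\ell_i\Big(\frac{x_ib_i}{\theta_i\Gamma_i}-x_i\Big)\Big]+(1-\chi_i)x_i\log\frac1{\theta_i},\qquad
\mathcal D_i=\mu_i\log\frac{\theta_i\mu_i}{k_i},$$

*with $\mathcal D_i=0$ if $\mu_i=0$. Then $\mathbb E\big[\sum_i(\mathcal A_i+\mathcal D_i)+N(\mu,k)\big]\ge0$.*

*Proof.* In one slot write $\mathbf Q'=\mathbf Q-\mathbf D$ and $\mathbf Q^+=\mathbf Q'+\mathbf A$, where $\mathbf D\in\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_n\}$ is the departure. Let $\mathbf b'$ and $\mathbf b^+$ be the corresponding indicator vectors. Independence of the arrivals gives

$$H(\mathbf Q^+)-H(\mathbf Q')=I(\mathbf A;\mathbf Q^+)\ge\sum_iI(A_i;\mathbf Q^+)\ge\sum_iI(A_i;Q_i^+\mid\mathbf b^+_{-i}).$$

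Given $\mathbf b^+_{-i}$, the variable $A_i$ keeps its law and is independent of $Q_i'$. Apply Lemma 3 with $\zeta=\theta_i\Gamma_i$ and weight $\chi_i$, and the bound $I\ge0$ with weight $1-\chi_i$. This gives

$$H(\mathbf Q^+)-H(\mathbf Q')\ge-\sum_i\mathbb E\big[\mathcal A_i(\mathbf b^+)+x_i\log\theta_i\big].$$

The pairs $(\mathbf Q,\mathbf D)$ and $(\mathbf Q',\mathbf D)$ determine each other, so

$$H(\mathbf Q)-H(\mathbf Q')=H(\mathbf D\mid\mathbf Q')-H(\mathbf D\mid\mathbf Q).$$

Bound the first term on the right by the cross-entropy of the guess that $\mathbf D=\mathbf e_i$ with probability $k_i(\mathbf b')$. A departure from $i$ leaves $k_i$ unchanged, and $\mathbf D=\mathbf 0$ leaves $k$ unchanged. Thus, with all functions evaluated before the departure,

$$H(\mathbf Q)-H(\mathbf Q')\le\mathbb E\Big[\sum_i(\mathcal D_i-\mu_i\log\theta_i)+N(\mu,k)\Big].$$

Combine the two bounds and average over $T$ slots. Since $\mathbb E Q_i(T)\le T$, we have $H(\mathbf Q(T))=O(n\log T)=o(T)$. In the limit the $\log\theta_i$ terms cancel by (5). ∎

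### B. Test functions

Put $\kappa=2-\gamma=1.632\ldots$ For $G\ge0$ write $y=G-1$ and $X(G)=Ge^{-G}$. Given small $g_0,y_0>0$, set $\hat G=\max(G,g_0)$ and $f=y(1-|y|/y_0)^+$, and define

$$\Gamma(G)=\frac{\hat G}{1+f},\qquad K(G)=X(\hat G)\big(1-(1-\gamma)f\big).$$

Let $\chi(G)$ equal 1 for $G\le4.5$, equal 0 for $G\ge4.9$, and be linear in between. On $[0,12]$ the functions $\Gamma$ and $K$ are Lipschitz and bounded away from zero. Also $K\le0.4$, and, with derivatives taken almost everywhere on $[0,12]$,

$$\Gamma(1)=1,\quad K(1)=\gamma,\quad \Gamma'=O(|y|),\quad K'=-\gamma(1-\gamma)+O(|y|). \tag{7}$$

Finally let

$$J=\chi\Big(\log\Gamma+\frac G\Gamma-1\Big)+(1-\chi)\frac4e,\qquad
\Xi_0=\gamma(J-\kappa)+X\Big(\kappa+\log\frac{e^{-G}}K\Big)+N(X,K).$$

**Lemma 5.** *The constants $g_0,y_0$ can be fixed so that $J\le1.6$ and $\Xi_0\le0$ for all $G\ge0$.*

*Proof.* For $G<g_0$ we have $J\le\log g_0$. The last two terms of $\Xi_0$ are bounded above uniformly as $g_0\to0$, so a small $g_0$ suffices.

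For $G\ge g_0$, writing $\mathrm{kl}$ for binary relative entropy,

$$\Xi_0=\gamma(J-\kappa)+X(\kappa-\log G)+\mathrm{kl}(X\|K).$$

Suppose $|y|\ge y_0$. Then $K=X$ and $\Gamma=G$. Since $4/e<\log4.5$ and $\log4.9<1.6$, we get $J\le\min(\log G,1.6)$. If $\log G\le\kappa$, then $\Xi_0\le(\gamma-X)(\log G-\kappa)\le0$. Otherwise the first two terms are both negative.

Suppose $|y|<y_0$. Then $J=\log G+f-\log(1+f)$ is small, and

$$\Xi_0=(\gamma-X)(\log G-\kappa)+\gamma\big(f-\log(1+f)\big)+\mathrm{kl}(X\|K)=\frac{\kappa\gamma}2(f^2-y^2)+O(|y|^3).$$

This last implied constant is independent of $y_0$, because $|f|\le|y|$. As $f^2-y^2\le-|y|^3/y_0$, a small $y_0$ suffices. ∎

### C. Proof of Theorem 1

Let $\lambda=\sum_ix_i\le1$ and $\eta=\|\mathbf x\|_\infty$. We may assume $\lambda\ge\gamma$. By enlarging $C$, we may also assume that $\eta$ is below any given absolute constant. A large constant $M$ is chosen below. Constants in $O(\cdot)$ are absolute, and those in $O_M(\cdot)$ depend only on $M$. The threshold for $\eta$ is fixed after $M$.

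Put

$$v=\eta\log(e/\eta),\qquad a=v^{2/7},\qquad w=v^{5/7},\qquad\epsilon=w\log(1/v).$$

By (4), $\sum_ip_ix_i\le v$. Also $\rho\sum_iu_i\le\rho\log(1/\rho)\le\gamma-\frac12(\rho-\gamma)^2$. With (5), this gives

$$\gamma\le\lambda\le\gamma+v,\qquad\mathbb E(\rho-\gamma)^2\le2v. \tag{8}$$

Call user $i$ *slow* if $p_i\le a$, and *fast* otherwise. The total rates of the two classes satisfy $\lambda_f\le w$ and $|\lambda_s-\gamma|\le w$. Writing $\sum'$ for a sum over slow users, let

$$G=\sum\nolimits' u_i,\quad V=\sum\nolimits' u_i^2,\quad U=\sum\nolimits' x_iu_i,\quad q=\sum\nolimits' x_i^2,\quad\Delta=\min(1,|y|+V),$$

with $y=G-1$. Let $F$ be the set of fast users with $b_j=1$. Put $\sigma=\prod_{j\in F}(1-p_j)$ and $W=1-\gamma(1-\sigma)$, so that $\sigma\le W\le1$.

**Step 1: the choice in Lemma 4.** For slow $i$ take

$$\theta_i=\frac{x_i}{\gamma p_i},\quad\Gamma_i=\Gamma(G-u_i),\quad\chi_i=\chi(G-u_i),\quad k_i=\frac{\sigma x_i}{\gamma W}K(G-u_i).$$

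For fast $j$ take

$$\theta_j=\frac{x_j(1-\gamma p_j)}{\gamma p_j},\quad\Gamma_j=1,\quad\chi_j=\mathbb 1\{F\subseteq\{j\},\ G\le12\},\quad k_j=x_je^{M\Delta_j},$$

where $\Delta_j=\Delta$ if $F\subseteq\{j\}$, and $\Delta_j=1$ otherwise. No user's functions depend on its own indicator, and $k\le1/2$ for small $\eta$. By Lemma 4 and (5),

$$\mathbb E\,\Xi\ge0,\qquad\Xi:=\sum_i(\mathcal A_i+\mathcal D_i)+N(\mu,k)+\kappa(\mu-\lambda). \tag{9}$$

For fast $j$ we have $1/\theta_j\le p_j/x_j$. Hence the last two bounds in (4), with $\tau=v$, give

$$\sum\nolimits' x_i\log^+\frac1{\theta_i}\le\frac{4\gamma}e,\qquad\sum_{j\ \rm fast}x_j\log^+\frac1{\theta_j}=O(\epsilon). \tag{10}$$

**Step 2: the slow users.** For slow $i$, let $s_i$ be the product of $1-u_l$ over the other slow users. Define

$$\bar X=\sum\nolimits' u_is_i,\quad\bar K=\frac1\gamma\sum\nolimits' x_iK(G-u_i),\quad\bar{\mathcal D}=\sum\nolimits' u_is_i\log\frac{s_i}{K(G-u_i)},\quad\bar{\mathcal A}=\sum\nolimits'\mathcal A_i .$$

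These do not depend on $F$, and

$$\sum\nolimits'\mu_i=\sigma\bar X,\qquad\sum\nolimits' k_i=\sigma\bar K/W,\qquad\sum\nolimits'\mathcal D_i=\sigma(\bar{\mathcal D}+\bar X\log W).$$

Assume in this step that $G\le12$. Then $V=O(a)$ and $U,q=O(v)$. Put

$$R=|y|(V+w)+a(V+v).$$

Since $w^2\le av$, we have $(V+w)^2=O(R)$. Taylor expansion and (7) give

$$\begin{aligned}
\log s_i&=-G+u_i-V/2+O(u_i^2+aV),\\
\log K(G-u_i)&=\log K+(1-\gamma)u_i+O\big(u_i(|y|+a)\big),\\
\Gamma_i&=\Gamma+O\big(u_i(|y|+a)\big),\qquad\chi_i=\chi+O(u_i|y|).
\end{aligned}$$

Here $K,\Gamma,\chi$, and below $X,J$, are evaluated at $G$. Each of $X$, $K$ and $e^{-G}$ equals $\gamma+O(|y|)$. Therefore

$$\begin{aligned}
\bar X&=X+\gamma V/2+O(R),\\
\bar K&=K+(\lambda_s-\gamma)+(1-\gamma)U+O(R),\\
\bar{\mathcal D}&=X\log(e^{-G}/K)+(\gamma^2-\gamma/2)V+O(R).
\end{aligned}$$

The gradient of $N$ at $(X,K)$ is $(-1,1)+O(|y|)$, so

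$$N(\bar X,\bar K)=N(X,K)-\gamma V/2+(\lambda_s-\gamma)+(1-\gamma)U+O(R).$$

The argument of $\ell_i$ in $\mathcal A_i$ is $d_i=\gamma u_i/\Gamma_i-x_i=O(a)$, and $\ell_i(d_i)=d_i-d_i^2/2+O(ad_i^2)$. Moreover

$$\begin{aligned}
\sum\nolimits'\chi_i(x_i\log\Gamma_i+d_i)&=\gamma\chi(\log\Gamma+G/\Gamma-1)-(\lambda_s-\gamma)+O(R),\\
\sum\nolimits'\chi_id_i^2&=\gamma^2V-2\gamma U+q+O(R).
\end{aligned}$$

Using $\chi_i\ge\chi$ and (10), we obtain

$$\bar{\mathcal A}\le\gamma J-(\lambda_s-\gamma)-\gamma^2V/2+\gamma U-q/2+O(R).$$

Let $\Xi^\circ=\bar{\mathcal A}+\bar{\mathcal D}+N(\bar X,\bar K)+\kappa(\bar X-\lambda)$, and add the expansions. The terms in $\lambda_s-\gamma$ cancel. The coefficient of $V$ is $\gamma^2/2-\gamma+\kappa\gamma/2=0$, which is the reason for our choice of $\kappa$. The leading terms sum to $\Xi_0\le0$. Hence

$$\Xi^\circ\le U-q/2-\kappa(\lambda-\gamma)+O(R). \tag{11}$$

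We also record three cruder bounds. They use $R=O(a\Delta+w)$, $J=O(|y|)$ and $J\le1.6<\kappa$:

$$\Xi^\circ\le O(a\Delta+w),\qquad\bar{\mathcal A}\le O(\Delta+w),\qquad\bar{\mathcal A}-\kappa\lambda\le0. \tag{12}$$

**Step 3: the fast users.** Let $\mathcal T=\{F=\emptyset,\ G\le12\}$. We claim that for a large absolute $M$,

$$\Xi\le\Xi^\circ+O_M(R)\ \text{ on }\mathcal T,\qquad\Xi\le O_M(\epsilon)\ \text{ off }\mathcal T. \tag{13}$$

*Case 1: $F=\emptyset$ and $G\le12$.* Each fast user has $\mathcal D_j=0$ and $\mathcal A_j\le-x_j$. Together they add $\lambda_fe^{M\Delta}$ to $k$. Since $\partial_kN(\bar X,\bar K)=1+O(\Delta+w)$, this raises $N$ by $\lambda_f+O_M(w\Delta+w^2)$. The terms $\pm\lambda_f$ cancel, which proves the first part of (13).

In the other cases we discard the fast users' share of $k$, and the terms $\mathcal A_j$ of fast users with $\chi_j=0$. By $\partial_kN\le2$ and (10), this costs at most $O_M(\epsilon)$. Let $\bar\rho$ be the product of $1-u_i$ over all slow users. If $G\le12$, then $\bar\rho\ge e^{-24}$ and $\bar\rho=\gamma+O(\Delta)$.

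*Case 2: $F=\{j\}$ and $G\le12$.* Write $p=p_j>a$. Then $\sigma=1-p$, $W=1-\gamma p$ and $\mu=\sigma\bar X+p\bar\rho$. Also

$$\mathcal A_j=-\log W+O(\eta),\qquad\mathcal D_j=p\bar\rho\big(\log(W\bar\rho/\gamma)-M\Delta\big).$$

The explicit multiples of $\log W$ sum to $(\mu-1)\log W$. By convexity of $N$,

$$(\mu-1)\log W+N(\mu,\sigma\bar K/W)=N(\mu,\sigma\bar K+p\gamma)\le\sigma N(\bar X,\bar K)+pN(\bar\rho,\gamma).$$

Consequently

$$\Xi\le\sigma\Xi^\circ+p\big[\bar{\mathcal A}+\mathrm{kl}(\bar\rho\|\gamma)+\kappa(\bar\rho-\lambda)-M\bar\rho\Delta\big]+O_M(\epsilon).$$

By (12) and $p>a$, this is at most $(O(1)-Me^{-24})p\Delta+O_M(\epsilon)$. A large $M$ suffices.

*Case 3: $|F|\ge2$ and $G\le12$.* Put $z=\sum_{j\in F}\mu_j$. Then

$$z\ge\bar\rho\sigma\sum_{j\in F}p_j\ge e^{-24}\sigma(1-\sigma).$$

Since $\theta_j\mu_j/x_j\le e$, we have $\sum_{j\in F}\mathcal D_j\le(1-M)z$. Convexity, $N(1,\cdot)=0$ and $\sigma\bar X\le1/2$ give $N(\sigma\bar X+z,\cdot)\le N(\sigma\bar X,\cdot)+z$. Hence $\Xi\le\Psi(\sigma)-(M-4)z+O_M(\epsilon)$, where

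$$\Psi(\sigma)=\bar{\mathcal A}-\kappa\lambda+\sigma(\bar{\mathcal D}+\bar X\log W+\kappa\bar X)+N(\sigma\bar X,\sigma\bar K/W).$$

Regard $\Psi$, including $W$, as a function of $\sigma\in[0,1]$. Its second derivative is $O(1)$. By (12), $\Psi(0)\le0$ and $\Psi(1)=\Xi^\circ\le O(a)$. Since $1-\sigma\ge a$, we get $\Psi(\sigma)\le O(\sigma(1-\sigma))$. Again a large $M$ suffices.

*Case 4: $G>12$.* Every $\chi_i$ vanishes, so $\bar{\mathcal A}-\kappa\lambda\le\gamma(4/e-\kappa)<-0.05$ by (10). For slow $i$ we have $Ws_i\le e^{-(G-u_i)}\le K(G-u_i)$, so $\mathcal D_i\le0$. For fast $j$ we have $\mathcal D_j+\kappa\mu_j\le(3-M)\mu_j\le0$. Finally $\bar X\le12e^{-11}$, $\bar K\le22e^{-11}$ and $N(\mu,k)\le2k$. This completes the proof of (13). Fix $M$.

**Step 4: averaging.** By (8), $\mathbb P(\rho<\gamma/2)=O(v)$, and this event contains $\{G>12\}$. By (5),

$$\mathbb P(F\ne\emptyset,\ \rho\ge\gamma/2)\le\sum_{j\ \rm fast}\frac{2x_j}{\gamma p_j}=O(w/a).$$

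So $\mathbb P(\mathcal T^c)=O(v^{3/7})$.

On $\mathcal T$ we have $\rho\ge e^{-24}$ and $|y|=O(|\rho-\gamma|+V)$. By (5), $\mathbb E[V\rho]\le v$ and $\mathbb E[U\rho]\le q$. Therefore

$$\mathbb E[V;\mathcal T]=O(v),\qquad\mathbb E[V^2;\mathcal T]=O(av),\qquad\mathbb E[y^2;\mathcal T]=O(v).$$

The Cauchy–Schwarz inequality and (8) now give

$$\mathbb E[R;\mathcal T]=O\big(\sqrt a\,v+w\sqrt v+av\big)=O(v^{8/7}),\qquad\mathbb E[U;\mathcal T]\le q/\gamma+O(v^{3/2}).$$

Insert (11) and (13) into (9), and recall that $q$ and $\lambda-\gamma$ are $O(v)$. The result is

$$\kappa(\lambda-\gamma)\le\Big(\frac1\gamma-\frac12\Big)q+O\big(v^{8/7}\log(1/v)\big).$$

We have $1/\gamma-1/2=\kappa e/2$, $q\le\|\mathbf x\|_2^2$ and $v^{8/7}\log(1/v)=O(\eta^{9/8})$. This proves (6). ∎

## V. Stabilizing controls for correlated arrivals

We turn to $\Lambda_G$. The next result shows that Theorem 1 needs an assumption on the arrivals, and that the exponent in Proposition 2 has the right order.

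**Proposition 3.** *There is $c_0>0$ such that, for all large $n$,*

$$e^{c_0\log^2n}\,\Omega_n\le\operatorname{vol}(\Lambda_G)\le e^{\log^2n}\,\Omega_n .$$

*Proof.* Proposition 2 gives the upper bound. Let $m=\lfloor\frac12\log_2n\rfloor$, and let $L_0$ index the $m$ largest coordinates of $\boldsymbol\alpha$. With probability tending to one, these coordinates all lie between $\log n/(2n)$ and $2\log n/n$. Then $h=\sum_{i\in L_0}\alpha_i=\Theta(\log^2n/n)$. By (1), it suffices to stabilize $\mathbf x=\gamma(1+h/20)\boldsymbol\alpha$ and its smaller multiples, for every such $\boldsymbol\alpha$. Smaller multiples are handled by reducing the batches below.

Split the other users into classes $L_1,L_2$, each of $\alpha$-mass $\frac12+O(h)$. Take $p_i=1/2$ on $L_0$. Elsewhere take $p_i=r_i/(1+r_i)$, with $r_i=(1-h/4)\alpha_i$ on $L_1$ and $r_i=(1+2.2h)\alpha_i$ on $L_2$. Then $\sum r_i=1-h/40+O(h^2)<1$, and

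$$\prod_{i\in L_1\cup L_2}(1-p_i)\ge\gamma,\qquad\rho_1:=\prod_{i\in L_1}(1-p_i)=e^{-1/2}+O(h).$$

Put $x_0=\sum_{i\in L_0}x_i$, $\beta=2.1h$ and $\beta'=\beta\gamma/\rho_1<\beta$. Divide time into frames of $T$ slots. In each frame:

- one user $i\in L_0$, chosen independently with probability $\alpha_i/h$, receives $x_0T$ packets at the start;
- each $i\in L_1$ receives $x_iT$ packets at the start;
- each $i\in L_2$ receives $x_iT$ packets at time $\lfloor\beta T\rfloor$.

Round batch sizes at random, preserving their means. A uniform random phase makes this process stationary and ergodic.

For each set $S$, each $i\in S$, and each interval between consecutive points of $0,\beta'T,\beta T,T$, count the slots in which $i$ has the sole head in $S$. Call a frame *good* if all these counts are within $\delta T$ of their means. Frames are good independently, with probability at least $1-\delta$ when $T$ is large. For small $\delta$, a good frame has the following properties, where rates are accurate to $O(\delta)$.

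1. Each user in $L_0$ is offered service at rate at least $2^{-m}\gamma>x_0$.
2. If $L_0$ has no old backlog, its batch is gone by time $\beta T$, since $\beta\gamma/2>x_0$. After that time, $i\in L_2$ is offered at least $r_i\gamma(1-\beta)T>x_iT$ services.
3. If $L_0\cup L_2$ has no old backlog, that batch is gone by time $\beta'T$. Over the frame, $i\in L_1$ is offered service at average rate at least
$$r_i\big[\rho_1(\beta-\beta'/2)+\gamma(1-\beta)\big]\ge\gamma r_i(1+0.31h)>x_i .$$

So, under the respective hypothesis, each queue ends the frame empty or at least $cT$ shorter than it began. Here $c>0$ is independent of small $\delta$ and large $T$. In any frame a queue grows by at most $T$.

Call a set of frames *$\delta$-sparse* if it has at most $\delta(t-s)+o(t)$ members in $(s,t]$, uniformly in $s\le t$. By the strong law, the frames that are not good are almost surely $\delta$-sparse. Suppose a queue has the property just stated outside a $\delta'$-sparse set, with $\delta'<c/(1+c)$. Counting from the last frame that it ended empty, or from time zero, shows that its length after $t$ frames is $o(t)$. Balancing its increases and decreases over $(s,t]$ then shows that the frames it ends nonempty are $(1+1/c)\delta'$-sparse.

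Apply this to $L_0$, then $L_2$, then $L_1$, with $\delta$ small enough. Every queue is $o(t)$ almost surely, from every initial backlog. Since the arrivals are bounded, this also holds in mean. ∎

## VI. Conclusion

For independent binomial or Poisson arrivals, the Aloha stability region lies between two control-free sets whose volume ratio tends to one. Thus, for all but a fraction $O(n^{-1/9})$ of the stabilizable rate vectors, the control $p_i=ex_i/(1+ex_i)$ already suffices.

Three questions are not settled here. We have not evaluated the constant $C$, so for small $n$ the numerically usable bounds are those of Propositions 1 and 2. Lemma 3 does not cover arbitrary i.i.d. batch arrivals. Finally, our estimates do not decide whether $\Lambda_A=\Lambda$ for a fixed number of users.
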